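# One Honest Agent Suffices: Robust Multi-Agent Bandits with Selfish and Malicious Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents who face the same $K$-armed bandit can divide the work of exploring it, even when some of them are malicious. Known robust algorithms assume that all other agents explore as they are told, although each would rather leave that work to the rest. We study a system with $n$ selfish agents, $m$ malicious agents and just one honest agent, who communicate only through a platform. Pulls and rewards are private, recommendations cannot be verified, and there are no payments. We first show that without the honest agent, every platform has an equilibrium in which agents report truthfully and still incur the single-agent regret $\Omega(\sqrt{KT})$. We then propose a platform for which truthful equilibria exist and, in each of them, every non-malicious agent has Bayesian regret $\tilde O(\sqrt{(K+n+m)T/n})$. The platform does not depend on the prior, and the bound holds for every prior. When $n+m\le K$, it matches, up to logarithms, the optimal regret of $n$ fully cooperative agents with no adversary.

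## 1 Introduction

In a multi-agent multi-armed bandit (MAB), several agents play the same $K$-armed bandit and exchange advice, so that none has to explore every arm. We have two applications in mind:

1. Diners use a review platform to choose restaurants. Some accounts post spam. The others belong to people who want a good dinner and will not try a doubtful restaurant for the sake of strangers.
2. Software agents with different owners choose among tools and share their choices through a registry. Some are compromised, and the others serve only their owners.

Gossip algorithms [9, 18, 21] assign about $K/n$ arms to each of $n$ agents and spread the best arm through recommendations. Vial, Shakkottai and Srikant [24] questioned the assumption that everyone cooperates. They showed that one malicious agent can cancel the benefit of gossip. They then restored the benefit by blocking suspects, obtaining regret $O((m+K/n)\log(T)/\Delta)$ with $m$ malicious agents and arm gap $\Delta$.

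That work and its successors keep a second assumption: every agent who is not malicious is *honest*, meaning that it runs the prescribed algorithm. Yet each agent's stated goal is to minimize its own regret, and an agent can often do better by listening without exploring [13]. Blocking does not discourage this, because a blocked agent still receives recommendations. We therefore ask how many agents really need to be honest.

### 1.1 Our contributions

**Lower bound:** With no honest agent, there is a prior for which every platform has a truthful equilibrium with regret $\Omega(\sqrt{KT})$, however large $n$ is (Theorem 1). The agents share everything they know, but nobody explores.

**Algorithm:** We propose a platform that runs a knockout tournament among the arms, with matches played by selfish agents. It secretly hands out extra copies of the matches that are likely to contain a good arm. An agent cannot tell a copy from an original, so it takes its match seriously for its own sake. The honest agent starts this process on a very unlikely event. The platform then doubles the probability of that event until it equals one.

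**Upper bound:** With one honest agent, exact truthful equilibria exist, and all of them have regret $\tilde O(\sqrt{(K+n+m)T/n})$ (Theorem 2). The prior may correlate the arms arbitrarily, the platform does not know it, and no constant depends on it. Malicious agents may form a large majority. The honest agent's own pulls could at most double another agent's data, yet its presence yields a nearly $n$-fold speedup.

**Analysis:** We never compute a best response. We show that selfish agents arranged in a line behave, on average, like honest agents who run a bandit algorithm on a given list of arms. This gives a way to handle long-lived agents whose optimal policies cannot be described.

**Remark 1.** Our model is more restrictive than that of [24] in three ways. Regret is averaged over a prior, as is usual when agents optimize. A trusted platform, which knows the horizon, routes the messages. Finally, malicious agents know the arm means but cannot spy on other agents or use side channels. Our logarithmic factors are also large, so the result concerns rates and is not a practical design.

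### 1.2 Related Work

Bandits with malicious agents were studied in [5, 17, 24, 25, 26]. In all of these papers, the remaining agents obey the algorithm. We take from [9, 24] the plan of splitting the arms among agents and passing on only arm indices. We take from [5] the idea of treating other agents as the actions of a bandit algorithm.

Free riding in bandit games goes back to [8, 14], and [11] studies how it can be overcome when play is public. The closest result to ours is by Barnea, Schlisselberg and Mansour [7], who sustain cooperative regret in a Nash equilibrium of long-lived agents without payments. Their mechanism needs verifiable pulls and rewards, uses the prior, communicates in every round, and has no malicious agents. Theorem 2 removes all four conditions, at the price of a platform and one honest agent. Long-lived agents who receive payments are treated in [23].

In incentivized exploration [10, 15, 16, 22], a principal hides exploration among good recommendations and lets its probability grow geometrically. Our copies and doubling stages adapt that idea, and [10] also starts from a small amount of learning by the principal. Agents in those papers act once, and the guarantees depend on the prior. Ramalingam, Bastani and Roth [20] obtain approximate incentives without knowing the prior, again for agents who act once. Our agents can test advice, postpone it, or explore something else for later use.

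Several other ingredients have precedents. Comparing an agent with an imitator of its predecessor is standard in social learning [1, 6]. Acyclic disclosure appears in [12], and splitting agents into groups that decide for each other appears in [3]. Mixing Byzantine, altruistic and rational participants is due to [2], and [19] shows that an honest minority can help a rational majority in secret sharing.

### 1.3 Organization

Section 2 gives the model, and Section 3 defines platforms and equilibria. Section 4 contains the lower bound. Section 5 contains our algorithm and its guarantee, and Section 6 concludes. Complete proofs are in the appendices.

## 2 Preliminaries

There are $K\ge2$ arms. The mean vector $\mu\in[0,1]^K$ is drawn once from a prior $\pi$. Given $\mu$, arm $k$ yields Bernoulli$(\mu_k)$ rewards, independently across agents and rounds. For an arm $k$ and a nonempty set $S$ of arms, write
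$$\Delta_k=\max_j\mu_j-\mu_k,\qquad \Delta(S)=\min_{k\in S}\Delta_k .$$
In round $t\le T$, agent $i$ privately pulls an arm $I_t^{(i)}$ and sees its reward. Its regret is
$$R_T^{(i)}=\mathbb E\sum_{t=1}^T\Delta_{I_t^{(i)}},$$
where the expectation includes the draw of $\mu$.

Agent $0$ is *honest* and follows instructions. There are $N=n+m$ other agents. A fixed set of $n$ of them are *selfish*, and each of these minimizes its own regret. The other $m$ are *malicious*.

We use one standard tool. Suppose each of $M$ experts names an arm in every round of an interval of length $t$. Suppose that, given $\mu$, this advice does not depend on the agent's pulls, coins or rewards in the interval. Apply the Exp3 bound [4, Corollary 3.2] to each realization of the rewards, with the experts as actions. Conditionally on $\mu$ and the advice, this gives
$$\mathbb E[\text{sum of the gaps of Exp3}]\le\min_{\text{experts}}(\text{sum of the gaps of the expert})+3\sqrt{Mt\ln M}.\tag{1}$$
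A fixed arm is a special case of an expert.

## 3 General protocol

**Platform:** All communication passes through a *platform*, a randomized program that is announced in advance. It exchanges private messages with the agents between rounds. It cannot pull arms, observe pulls or rewards, or make payments. It knows $K,T,n,m$ and the identity of agent $0$. It knows neither $\pi$ nor who is malicious.

**Arm recommendations:** Time is divided into *batches* of $B=\lceil\sqrt T\rceil$ rounds. After each complete batch, every agent sends the platform an arm, called its *recommendation*, and the platform replies. Silence counts as recommending arm $1$. A strategy is *truthful* if each recommendation is the arm pulled in a uniformly random round of the batch just ended. Truthfulness places no restriction on the pulls.

**Malicious agent behavior:** A malicious agent's messages are arbitrary measurable functions of $\mu$, the messages it has received, and a random seed shared by all malicious agents. The seed is independent of all other randomness.

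**Equilibrium:** Fix the prior and the malicious strategies. A *truthful equilibrium* is a profile of truthful strategies for the selfish agents such that none can lower its regret by any change to its pulls, its messages, or both.

**Remark 2.** Some restriction of this kind is needed, since unverifiable communication always admits equilibria in which agents send noise. On our platform, an agent's messages never affect what it receives, so truthfulness only breaks ties. If the platform can log pulls itself, Theorem 2 applies to every Nash equilibrium.

## 4 Existing protocols and lower bound

The communication rules of gossip, of gossip with blocking, and of a public review board are all platforms in our sense. None of them can guarantee any benefit when all agents are selfish, and neither can any other platform.

**Theorem 1.** *Let $T\ge K\ge2$ and $m=0$, and remove the honest agent. There is a prior such that, for every $n$ and every platform, some truthful equilibrium satisfies*
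$$R_T^{(i)}\ge\sqrt{KT}/110\quad\text{for every agent } i .$$
*This remains true if the platform observes all pulls and rewards.*

*Proof sketch.* Arm $1$ has a known mean. The other arms are slightly worse, except that with constant probability one of them is slightly better. We choose the gap so that no single agent finds the search worthwhile. If the others stay on arm $1$, the platform has nothing to offer an agent, so that agent stays too. See Appendix C. ∎

**Remark 3.** An isolated agent can achieve regret $\tilde O(\sqrt{KT})$ by (1). Theorem 1 thus rules out any polynomial speedup that holds in all truthful equilibria. It makes no claim about the best equilibrium.

## 5 Proposed algorithm and upper bound

**Parameters:** Let $\lambda=\max\{1200,\lceil\log_2(NKT)\rceil\}$, where the constant only serves to absorb numerical factors. Set
$$w=\lceil4\lambda^7N/n\rceil,\qquad G=\Big\lfloor\log_2\frac{N}{\lambda^7w}\Big\rfloor .$$
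If $G<1$, the platform stays silent and agent $0$ runs Exp3. Otherwise, for $0\le g\le G$, set
$$\tau_g=2^gB\Big\lceil\frac{T}{2^GB}\Big\rceil,\qquad \rho=\lambda^8\sqrt{K\tau_0+wT},\qquad\delta_g=\frac\rho{\tau_g},$$
$$u=2^{-\lambda^2},\qquad J=2\lambda^2,\qquad L=\lambda^2(J+1).$$

**Seating:** The platform runs two copies of the algorithm, called *communities*, in phases $g=0,\dots,G$. Each phase $g\ge1$ has $J+L$ stages, and each stage has $g+1$ levels. Each level has $2^{g+1}$ *lines* of $2^{G-g}w$ agents, and a *window* of $\tau_g$ rounds. Before round $1$, the platform announces a uniformly random ordering of the $N$ agents and cuts the lines from it as disjoint intervals. Thus each agent belongs to at most one line. All later coins of the platform are secret.

**Matches:** A line receives a list of arms and returns a short set of arms. Its members are free to ignore the list.

> **Algorithm 1:** $\texttt{Match}(S)$, for one line
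>
> 1. When the window opens, send the list $S$ to every member.
> 2. After every subsequent batch, until time $T$, forward to each member the recommendations of the $w$ members just before it (or of all earlier members, if there are fewer).
> 3. When the window closes, draw $w$ recommendations independently and uniformly from those that members sent for batches in the window. Return the set of arms drawn.

The platform discards all other recommendations.

**Tournaments:** In phase $g$, split the arms into $2^g$ possibly empty blocks of size at most $\lceil K/2^g\rceil$. Place the blocks at the leaves of a complete binary tree. A tournament takes a set $I$ of *incumbent* arms and a *guide* arm $a$.

> **Algorithm 2:** $\texttt{Tournament}(I,a)$, for one stage
>
> For each level of the tree, starting from the leaves:
>
> 1. The list of a leaf is the union of $I$ and its block. The list of any other node is the union of $I$ and its children's outputs.
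> 2. Assign the nodes to the level's lines by a uniformly random injection.
> 3. Give every unassigned line a *copy* of the list of the node that lies on the path from $a$'s block to the root.
> 4. Run $\texttt{Match}$ on all lines. The output of a node is the output of its assigned line.
>
> Return the output of the root.

The outputs of the copies are never used. The guide matters only through its effect on the agents' beliefs.

**The honest agent:** Agent $0$ performs two kinds of task, using fresh pulls each time.

- $\texttt{Pick}(S)$: run Exp3 on $S$ for $\tau_g$ rounds and return one of these pulls uniformly at random.
- $\texttt{Test}(I,k)$: pull each arm of $I\cup\{k\}$ exactly $\lceil\lambda^4/\delta_g^2\rceil$ times. With $\hat\mu$ the empirical means, return $\hat d=(\hat\mu_k-\max_{j\in I}\hat\mu_j)_+$.

**Phases:** In each community, phase $g$ ends with a *published* arm $P_g$. Phase $0$ consists of one call $P_0=\texttt{Pick}(\{1,\dots,K\})$, shared by the two communities. Later phases follow Algorithm 3, which keeps a secret switch.

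> **Algorithm 3:** Phase $g\ge1$, for one community
>
> 1. Set $I=\{P_{g-1}\}$. Turn the switch on with probability $u$, and off otherwise.
> 2. *(Seeding.)* For $j=1,\dots,J$, if the switch is on:
>    - Draw an arm $k$ and a number $U\in[0,1]$ uniformly, and obtain $\hat d=\texttt{Test}(I,k)$.
>    - If $U\le((\delta_g+\hat d)/2)^\lambda$, replace $I$ by $I\cup\texttt{Tournament}(I,k)$.
>    - If $U>u$, turn the switch off.
> 3. *(Doubling.)* Set $O_0=I$. For $l=1,\dots,L$:
>    - If the switch is on, set $a_l=\texttt{Pick}(O_{l-1})$. Otherwise set $a_l=1$ and turn the switch on with probability $1/(2^{L-l+1}-1)$.
>    - If the switch is now on, set $O_l=\texttt{Tournament}(\{P_{g-1}\},a_l)$.
> 4. Set $P_g=\texttt{Pick}(O_L)$.

The timetable is fixed, whether or not its slots are used. Each stage reserves $\tau_g$ rounds of agent $0$ for each community, followed by $g+1$ windows. The last step reserves another $2\tau_g$ rounds. A phase with $\delta_g>1$ is idle and publishes arm $1$. A phase that would end after time $T$ is not run.

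**Publication:** An agent seated in phase $g$ receives $P_0,\dots,P_{g-1}$ from its own community. It receives $P_g,P_{g+1},\dots$ from the *other* community. Unseated agents and agent $0$ receive the first community's arms. When it has no task, agent $0$ pulls the latest published arm.

**Theorem 2.** *Let $T\ge n^2$. For every prior, every set of $m$ malicious agents and all malicious strategies, the platform above has a truthful equilibrium. In every truthful equilibrium, the honest agent and each selfish agent satisfy*
$$R_T^{(i)}\le C\log^{21}(NKT)\,\sqrt{\frac{(K+n+m)\,T}{n}},$$
*where $C$ is an absolute constant.*

**Remark 4.** One learner with horizon $(n+1)T$ can simulate $n+1$ obedient agents. By the standard lower bound [4, Section 5], their average regret is $\Omega(\sqrt{KT/n})$ for some prior when $T\ge K$. Theorem 2 is therefore optimal up to logarithms whenever $n+m=O(K)$, which includes the regime of interest in [24]. Ignoring logarithms, it improves on the single-agent rate as long as $n$ and $K$ are large and $m\ll nK$.

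**Remark 5.** The proof needs little rationality. It compares an agent's strategy with only two alternatives: following the published arms, and running Exp3 on its list and its predecessors. Neither alternative uses the prior or the identities of the malicious agents. The second comparison must, however, hold conditionally on receiving a list, which can be a very unlikely event.

*Proof sketch.* The full proof is in Appendices A and B. We show that $P_g$ has expected gap $O(\delta_g)$. Since phase $g+1$ lasts $\tilde O(\tau_g)$ rounds, following the published arms then costs $\tilde O(\rho)$ per phase.

**Lines:** An agent might spend its window on exploration that pays off only later. It could instead track the better of its list and its predecessor during the window, and imitate the predecessor afterwards. When we sum these comparisons along the line, the later payoffs telescope. So the line's output is nearly as good as its list, on average over the lists it may receive.

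**Copies:** An average guarantee says little about the one list that contains a given good arm. However, each line receives the guide's list with probability at least $1/2$, so the guarantee applies to that list. A tournament therefore returns an arm nearly as good as its guide.

**Seeding:** The platform has no good guide at first. It proposes a random arm and is much more likely to run the tournament if that arm tests well. Agents who receive a list thus expect it to be valuable. They behave the same way on the event $U\le u$, which is independent of $\mu$. After $J$ stages, the platform holds a near-optimal arm on a tiny event that is independent of $\mu$.

**Doubling:** Half of the time that stage $l$ runs, its guide comes from stage $l-1$. Its output is then nearly as good as that guide. The law of the output does not depend on the guide, so it is equally good the other half of the time. After $L$ stages, the platform holds a good arm with the switch on for certain. ∎

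## 6 Conclusion

We studied collaborative bandits in which agents who are not malicious need not be obedient. With no honest agent, no platform can guarantee a speedup in all truthful equilibria. With one, a prior-free platform recovers the cooperative rate when $n+m=O(K)$, even against a malicious majority. It remains open whether the platform can be replaced by peer-to-peer gossip, and whether side channels among malicious agents can be tolerated.

## Appendix A: Proof of Theorem 2

Note that $4\lambda^7N/n\le w\le5\lambda^7N/n$. If $G<1$, then $n<10\lambda^{14}$ and the agents are isolated. Their optimal policies form truthful equilibria, and (1) bounds each regret by $3\sqrt{\lambda KT}$. This proves the theorem in that case, so assume $G\ge1$.

**The schedule is feasible.** The definitions give
$$\frac n{10\lambda^{14}}\le2^G\le\frac n{4\lambda^{14}},\qquad G+3\le\lambda,\qquad J+L+1\le3\lambda^4 .$$
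Since $T\ge n^2$, we have $B\le T/2^G$. Hence
$$\frac T{2^G}\le\tau_0\le\frac{2T}{2^G},\qquad \rho\le5\lambda^{15}\sqrt{\frac{(K+N)T}n}.\tag{2}$$
The lines use at most $2G(J+L)(G+1)2^{G+1}w\le12\lambda^62^Gw\le N$ seats. Phase $g$ lasts at most $3\lambda^5\tau_g$ rounds, and the phases cover the horizon because $\tau_G\ge T$.

Call a phase $g\ge1$ *active* if it is run and is not idle. In an active phase, $\tau_g\le T$ and $2^{1-\lambda}\le\delta_g\le1$. The incumbent set has at most $1+Jw$ arms. A test therefore takes at most $6\lambda^6w\tau_g^2/\rho^2\le\tau_g$ rounds, so it fits its slot.

**Good seatings.** Call the seating *good* if every $w$ consecutive seats hold at least $wn/(2N)\ge2\lambda^7$ selfish agents. By the Chernoff bound for sampling without replacement, the seating is bad with probability at most $Ne^{-\lambda^7/2}\le1/T$. Bad seatings thus contribute at most $1$ to any regret. The seating is public, so an equilibrium remains one after conditioning on it. Lemmas 2–5 refer to a fixed good seating and a fixed truthful equilibrium.

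**Notation.** Generate each reward by comparing $\mu_k$ with an independent uniform variable indexed by the agent, round and arm. An agent's *randomness* consists of these variables and its own coins.

Fix a community and an active phase $g$, and write $\tau=\tau_g$ and $\delta=\delta_g$. Let $\omega$ consist of $\mu$, the malicious seed, and this community's arms $P_0,\dots,P_{g-1}$. The *history* consists of the community's coins, lists, outputs and answers from agent $0$ so far.

**Lemma 1 (Isolation).** *Fix any seating and any strategies.*

*(a) The messages received by a selfish agent do not depend on its own strategy or randomness.*

*(b) Given $\omega$ and the history when a window opens, the outputs of the lines of that level are independent. The law of line $\ell$'s output depends only on $\ell$, $\omega$ and its list.*

**Lemma 2 (Lines).** *Let $\mathcal E$ be the event that a given line receives a list. Let $S$ be the list and $O$ the output. Then*
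$$\mathbb E\big[(\Delta(O)-\Delta(S))_+\mid\mathcal E\big]\le2\lambda^{-6}\big(\mathbb E[\Delta(S)\mid\mathcal E]+\delta\big).$$

**Lemma 3 (Tournaments).** *Let $\mathcal E$ be the event that a given stage runs its tournament, with inputs $I,a$ and output $O$. Given $\omega$ and the history when the tournament starts, the law of $O$ depends only on the stage, $\omega$ and $I$. Moreover,*
$$\mathbb E\big[(\Delta(O)-\Delta_a)_+\mid\mathcal E\big]\le4\lambda^{-5}\big(\mathbb E[\Delta(I)\mid\mathcal E]+\delta\big).$$

Let $\mathcal E_0$ be the event that the switch is on after seeding, and $\mathcal E_l$ the event that it is on after doubling stage $l$. These events increase with $l$. They depend only on the phase's own coins, so they are independent of $\omega$. We have $\mathbb P(\mathcal E_0)=u^{J+1}=2^{-L}$, and the switching probabilities give $\mathbb P(\mathcal E_l)=2^{l-L}$.

**Lemma 4 (Seeding).** $\mathbb E[\Delta(O_0)\mid\mathcal E_0]\le8\delta$.

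**Lemma 5 (Doubling).** *Suppose $\mathbb E\Delta_{P_{g-1}}\le20\delta$. Then $\mathbb E\Delta_{P_g}\le10\delta$, and $\mathbb E[\Delta_{a_l}\mid\mathcal E_{l-1}]\le10\delta$ for $1\le l\le L$.*

We now deduce the theorem.

**Existence.** Consider the game in which selfish agents choose their pulls and nature generates truthful recommendations for them. Each agent has finitely many observation histories, so the game is finite and has a mixed Nash equilibrium. By Lemma 1(a), any strategy in the unrestricted game has the same regret as the strategy that pulls in the same way but reports truthfully. The equilibrium is therefore a truthful equilibrium of the unrestricted game.

**Quality of the published arms.** By (1), $\mathbb E\Delta_{P_0}\le3\sqrt{\lambda K/\tau_0}\le\delta_0$. We claim that in both communities, for every phase that is run,
$$\mathbb E\Delta_{P_g}\le10\delta_g .$$
This is trivial for idle phases. For active phases it follows by induction from Lemma 5, because $\delta_{g-1}=2\delta_g$.

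**Selfish agents.** An agent can run Exp3 on all arms in phase $0$ and afterwards pull the latest published arm it has received. By Lemma 1(a), this does not change those arms. Its equilibrium regret is therefore at most
$$\rho+\sum_{g=1}^G3\lambda^5\tau_g\cdot10\delta_{g-1}\le61\lambda^6\rho .$$

**The honest agent.** The same bound covers phase $0$ and the rounds in which agent $0$ has no task. In each phase and community, tests occur with probability $u\le1/T$, so they cost at most $1$. The expected regret of a call to $\texttt{Pick}$ is $\tau$ times the expected gap of the arm it returns. By Lemma 5, these calls cost at most $10\rho\,(1+\sum_{l=1}^L2^{l-1-L})\le20\rho$ per phase and community. The total is again $O(\lambda^6\rho)$.

The theorem now follows from (2). ∎

## Appendix B: Proofs of lemmas for Theorem 2

Let $s=K/2^g+3\lambda^2w$. Every list, and every set passed to $\texttt{Pick}$ in phase $g$, has at most $s-w$ arms. Every use of Exp3 has at most $K+N\le e^\lambda$ experts. Put $\zeta=\sqrt{\lambda(K\tau_0+3\lambda^2wT)}$. Since $\tau\le T$ and $\lambda\ge1200$,
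$$\max\big\{B,\sqrt{\lambda s\tau},\sqrt{\lambda wT}\big\}\le\zeta,\qquad 20\zeta/\tau\le\lambda^{-6}\delta.\tag{3}$$

### B.1 Isolation (proof of Lemma 1)

A community's history is determined by its coins, agent $0$'s answers, and the recommendations that its members send for batches in their windows. Agent $0$ answers each community from fresh pulls in reserved rounds. Until its window closes, a member has received only the seating, $P_0$, and messages from its own community. By induction over time, a community's history does not depend on any agent outside that community, other than agent $0$.

Consider an agent $i$ seated in phase $g$. Besides the seating, it receives three kinds of message.

- Its own community's arms $P_0,\dots,P_{g-1}$, and possibly a list. These are determined before any recommendation of $i$ is used.
- The other community's later arms. These do not depend on $i$, by the previous paragraph.
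- The recommendations of its predecessors. These agents receive only messages of the first two kinds and the recommendations of their own predecessors. By induction along the line, their recommendations do not depend on $i$.

The recommendations of an unseated agent are never used. This proves (a).

For (b), a line's output is a function of $\omega$, its list, its members' randomness, and the draws in step 3 of Algorithm 1. When the window opens, the last two have not influenced $\omega$ or the history. They are also independent across lines. ∎

### B.2 Lines (proof of Lemma 2)

All expectations are conditional on $\mathcal E$. Members observe whether $\mathcal E$ occurs, so none can gain by changing its play only on $\mathcal E$, from the opening of the window onward.

Number the selfish members $1,\dots,r$ in order. The seating is good, so they form at least a fraction $n/(2N)$ of the line. Also, member $j\ge2$ receives the recommendations of member $j-1$, and
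$$r\ge2\lambda^7\,2^{G-g}\ge2\lambda^7T/\tau.\tag{4}$$
Let $X_j$ be $B$ times the sum of the gaps of member $j$'s recommendations for batches in the window. By truthfulness, $\mathbb EX_j$ is its expected regret in the window. Let $Y_j\ge0$ be the sum of the gaps of its pulls after the window.

Member $1$ could run Exp3 on $S$ until time $T$. By (1),
$$\mathbb E[X_1+Y_1]\le T\,\mathbb E\Delta(S)+3\sqrt{\lambda sT}.\tag{5}$$

For $j\ge2$, regard each visible predecessor as an expert that names its latest forwarded recommendation, or arm $1$ if there is none yet. The expert for member $j-1$ lags by one batch. Its sum of gaps is therefore at most $X_{j-1}+B$ in the window, on every sample path. After the window, its expected sum of gaps is at most $\mathbb EY_{j-1}+B$.

Member $j$ could run Exp3 on these experts and the arms of $S$ during the window, and then restart Exp3 on the predecessors alone. By Lemma 1(a), this does not change the advice, so (1) applies. Together with (3), it gives
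$$\mathbb E[X_j+Y_j]\le\mathbb E\min\{X_{j-1},\tau\Delta(S)\}+\mathbb EY_{j-1}+8\zeta.\tag{6}$$

Add (5) and (6) for $j=2,\dots,r$. The terms $Y_1,\dots,Y_{r-1}$ cancel. Since $x-\min\{x,y\}=(x-y)_+$ and $X_r+Y_r\ge(X_r-\tau\Delta(S))_+$, we obtain
$$\sum_{j=1}^r\mathbb E\big(X_j-\tau\Delta(S)\big)_+\le T\,\mathbb E\Delta(S)+3\sqrt{\lambda sT}+8r\zeta .$$
Let $Z=\sum_jX_j/(r\tau)$ be the average gap of the selfish recommendations in the window, and let $\eta=\lambda^{-6}$. Divide by $r\tau$, and use convexity, (3), (4) and $\sqrt{\lambda s/T}\le\zeta/\tau$. This gives
$$\mathbb E\big(Z-\Delta(S)\big)_+\le\frac\eta2\,\mathbb E\Delta(S)+\frac{19\zeta}{2\tau}.\tag{7}$$

Now condition on $\mu$ and all recommendations in the window. By Markov's inequality, at least a fraction $\eta/(1+\eta)\ge\eta/2$ of the selfish recommendations have gap at most $(1+\eta)Z$. Each of the $w$ draws selects one of these with probability at least $\eta n/(4N)$. All draws miss with probability at most $e^{-\lambda}\le\zeta/\tau$. If some draw succeeds, then
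$$(\Delta(O)-\Delta(S))_+\le2(Z-\Delta(S))_++\eta\Delta(S).$$
By (7), $\mathbb E(\Delta(O)-\Delta(S))_+\le2\eta\,\mathbb E\Delta(S)+20\zeta/\tau$. The lemma follows from (3). ∎

### B.3 Tournaments (proof of Lemma 3)

The list of a node is determined by $I$ and its children's outputs. The injections are drawn independently of the history. By Lemma 1(b) and induction over levels, the joint law of the nodes' outputs depends only on the stage, $\omega$ and $I$. This is the first claim.

Condition on $\mathcal E$, which is exactly the event on which each line of the stage receives a list. Every list contains $I$, so the bound in Lemma 2 is at most
$$\beta=2\lambda^{-6}\big(\mathbb E\Delta(I)+\delta\big).$$
Let $e_\ell(\omega,S)\ge0$ be the expected value of $(\Delta(O')-\Delta(S))_+$ when line $\ell$ receives $S$ and returns $O'$. This is well defined by Lemma 1(b).

At level $h$, let $S_h^*$ and $O_h^*$ be the list and output of the node on the guide's path. The injection at this level is independent of $(\omega,S_h^*)$ and leaves at least half of the lines unassigned. Each line therefore receives $S_h^*$ with conditional probability at least $1/2$. Since $e_\ell\ge0$, Lemma 2 gives $\mathbb E\,e_\ell(\omega,S_h^*)\le2\beta$ for every line $\ell$ of the level. The node itself is assigned to a uniformly random line, so
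$$\mathbb E\big(\Delta(O_h^*)-\Delta(S_h^*)\big)_+\le2\beta .$$
Finally, $a\in S_0^*$, $O_h^*\subseteq S_{h+1}^*$ and $O=O_g^*$. Hence
$$\Delta(O)-\Delta_a\le\sum_{h=0}^g\big(\Delta(O_h^*)-\Delta(S_h^*)\big)_+ .$$
The right side is nonnegative and has expectation at most $2(g+1)\beta\le2\lambda\beta$. ∎

### B.4 Seeding (proof of Lemma 4)

For $1\le j\le J$, let $\mathcal A_j$ be the event that the switch is on at the start of seeding stage $j$, and let $I_j$ be the incumbent set at that time. Put $\mathcal A_{J+1}=\mathcal E_0$ and $I_{J+1}=O_0$. Write $\mathbb E_j$ for expectation given $\mathcal A_j$, and $\langle\cdot\rangle$ for the average over the $K$ arms. For stage $j$, define
$$d_k=(\Delta(I_j)-\Delta_k)_+,\qquad z_k=\delta+d_k,\qquad\Phi_j=\mathbb E_j\langle z_k^{\lambda+1}\rangle .$$
Note that $\max_kz_k=\delta+\Delta(I_j)$ and $K^{1/\lambda}\le2$.

*The probability of a tournament.* Condition on $\mathcal A_j$, $\omega$, $I_j$ and the proposed arm $k$. The mean of $q$ independent Bernoulli variables has $L^\lambda$ error at most $\sqrt{\lambda/q}$, by Hoeffding's inequality. Here $q\ge\lambda^4/\delta^2$, and $|\hat d-d_k|$ is at most twice the largest of at most $K$ such errors. Thus
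$$\|\hat d-d_k\|_\lambda\le2K^{1/\lambda}\,\delta\lambda^{-3/2}\le z_k/\lambda .$$
The tournament runs with probability $W_k=\|\delta+\hat d\|_\lambda^\lambda/2^\lambda$. By Minkowski's inequality,
$$\tfrac14(z_k/2)^\lambda\le W_k\le3(z_k/2)^\lambda.\tag{8}$$

*Applying Lemma 3.* Given $\omega$ and $I_j$, the law of the output $O$ does not depend on the proposed arm, on $\hat d$, or on $U$. Let $f_k$ be the mean of $(\Delta(O)-\Delta_k)_+$ under this law. Multiplying the bound in Lemma 3 by the probability of a tournament given $\mathcal A_j$ yields
$$\mathbb E_j\langle W_kf_k\rangle\le4\lambda^{-5}\,\mathbb E_j\big[\langle W_k\rangle\max_kz_k\big].$$
By the power mean inequality,
$$\frac{\langle z_k^{\lambda+1}\rangle}{\langle z_k^\lambda\rangle}\ge\langle z_k^\lambda\rangle^{1/\lambda}\ge K^{-1/\lambda}\max_kz_k\ge\tfrac12\max_kz_k .$$
Combining these two bounds with (8), we get
$$\mathbb E_j\langle z_k^\lambda f_k\rangle\le96\lambda^{-5}\Phi_j\le\Phi_j/4.\tag{9}$$

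*Decrease of the potential.* We have $\mathcal A_{j+1}=\mathcal A_j\cap\{U\le u\}$, so $(\omega,I_j)$ has the same law given $\mathcal A_{j+1}$ as given $\mathcal A_j$. Since $u\le(\delta/2)^\lambda$, the tournament always runs on $\mathcal A_{j+1}$, and $I_{j+1}=I_j\cup O$. The new value of $z_k$ is at most the old value, and also at most $\delta+(\Delta(O)-\Delta_k)_+$. Hence $\Phi_{j+1}\le\Phi_j$. By (9) and Jensen's inequality, we also have
$$\Phi_{j+1}\le\mathbb E_j\langle z_k^\lambda(\delta+f_k)\rangle\le\delta\,\Phi_j^{\lambda/(\lambda+1)}+\Phi_j/4 .$$
It follows that $\Phi_{j+1}\le\Phi_j/2$ whenever $\Phi_j\ge(4\delta)^{\lambda+1}$.

Now $\Phi_1\le2^{\lambda+1}$, and $2^{\lambda+1-J}\le\delta^{\lambda+1}$ because $J=2\lambda^2$ and $\delta\ge2^{1-\lambda}$. Therefore $\Phi_{J+1}\le(4\delta)^{\lambda+1}$. Keeping only the term of a best arm in the average gives
$$\mathbb E_{J+1}\Delta(I_{J+1})\le(K\Phi_{J+1})^{1/(\lambda+1)}\le8\delta .\qquad∎$$

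### B.5 Doubling (proof of Lemma 5)

Let $y_l=\mathbb E[\Delta(O_l)\mid\mathcal E_l]$, so that $y_0\le8\delta$ by Lemma 4. By (1) and (3), $\texttt{Pick}(S)$ returns an arm whose expected gap, given $\mu$ and $S$, is at most $\Delta(S)+\lambda^{-6}\delta$. Thus
$$\mathbb E[\Delta_{a_l}\mid\mathcal E_{l-1}]\le y_{l-1}+\lambda^{-6}\delta.\tag{10}$$

In stage $l$ the incumbent set is $\{P_{g-1}\}$, which is determined by $\omega$. By Lemma 3, the conditional law of $O_l$ depends only on $\omega$. Both $\mathcal E_{l-1}$ and $\mathcal E_l$ are independent of $\omega$, so
$$y_l=\mathbb E[\Delta(O_l)\mid\mathcal E_{l-1}]\le\mathbb E[\Delta_{a_l}\mid\mathcal E_{l-1}]+\mathbb E[(\Delta(O_l)-\Delta_{a_l})_+\mid\mathcal E_{l-1}].$$
Since $\mathbb P(\mathcal E_{l-1}\mid\mathcal E_l)=1/2$, the last term is at most twice the same expectation given $\mathcal E_l$. By Lemma 3 and the hypothesis, it is at most $8\lambda^{-5}(20\delta+\delta)$. With (10), this gives
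$$y_l\le y_{l-1}+169\lambda^{-5}\delta .$$
Since $L\le3\lambda^4$ and $\lambda\ge1200$, we have $y_l\le9\delta$ for every $l$. The bound on $a_l$ follows from (10). Finally, $\mathbb P(\mathcal E_L)=1$, so the last call to $\texttt{Pick}$ gives $\mathbb E\Delta_{P_g}\le y_L+\lambda^{-6}\delta\le10\delta$. ∎

## Appendix C: Proof of Theorem 1

Let $\varepsilon=\sqrt{K/(44T)}\le1/4$. Arm $1$ always has mean $1/2$. In state $0$, every other arm has mean $1/2-\varepsilon$. State $k\in\{2,\dots,K\}$ differs from state $0$ only in that arm $k$ has mean $1/2+\varepsilon$. Each state $k\ge2$ has prior probability $1/(8K)$, and state $0$ has the remaining probability, which is at least $7/8$.

Suppose every agent always pulls and recommends arm $1$. This profile is truthful, and each agent has regret
$$\frac{K-1}{8K}\,\varepsilon T\ge\frac{\sqrt{KT}}{110}.$$
It remains to show that the profile is an equilibrium.

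Fix a deviation of one agent, and let $N_k$ be the number of times it pulls arm $k$. Write $\mathbb P_k$ and $\mathbb E_k$ for probability and expectation in state $k$. The agent's gain is at most
$$\varepsilon\sum_{k=2}^K\Big(\frac{\mathbb E_kN_k}{8K}-\frac78\,\mathbb E_0N_k\Big).\tag{11}$$

Fix $k\ge2$. Let $\Lambda_t$ be the likelihood ratio of $\mathbb P_k$ to $\mathbb P_0$ for all pulls, rewards and messages through round $t$. The other agents pull only arm $1$, so $\Lambda_t$ changes only when the deviating agent pulls arm $k$. Under $\mathbb P_0$, each such pull multiplies it by a factor with mean $1$ and variance $4\varepsilon^2/(1/4-\varepsilon^2)\le22\varepsilon^2$.

Let $\sigma$ be the first round with $\Lambda_\sigma\ge2$. For $t\le\sigma$ we have $\Lambda_{t-1}<2$. By a change of measure,
$$\mathbb E_kN_k\le2\,\mathbb E_0N_k+T\,\mathbb P_k(\sigma\le T).$$
Since $x\le2(x-1)^2$ for $x\ge2$, and martingale increments are orthogonal,
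$$\mathbb P_k(\sigma\le T)=\mathbb E_0[\Lambda_\sigma\mathbf 1\{\sigma\le T\}]\le2\,\mathbb E_0(\Lambda_{\sigma\wedge T}-1)^2\le2\cdot4\cdot22\varepsilon^2\,\mathbb E_0N_k .$$
Therefore $\mathbb E_kN_k\le(2+176\varepsilon^2T)\,\mathbb E_0N_k=(2+4K)\,\mathbb E_0N_k$. Since $(2+4K)/(8K)\le5/8$, every term of (11) is nonpositive, so no deviation is profitable. ∎
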